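# Near-Optimal Deterministic Methods for Sparse Matrix Games with Application to Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse matrix games can be solved by randomized methods whose iterations hardly depend on the dimension. We ask what the same problems cost without randomness. If the entries lie in $[-1,1]$ and there are at most $d_r$ non-zeros in a row and $d_c$ in a column, the answer is $d_rd_c/\varepsilon$ up to logarithms. We give a deterministic algorithm that runs in time $O(K\log^3K)$ with $K=2+d_rd_c/\varepsilon$, whatever the size of the matrix, and we prove that every deterministic algorithm must read $\Omega(d_rd_c/\varepsilon)$ entries in the worst case. The upper bound extends to linear equations and monotone complementarity problems with an $\ell_1$-bounded solution. With an additional cost nearly linear in the input, it also tolerates a few dense rows and columns.

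**AMS Subject Classification:** 90C47, 90C33, 90C60

## 1. Introduction

We study the matrix game
$$
C=\min_{x\in\Delta_1^n}\max_{y\in\Delta_1^m}y^\top Ax,\qquad A\in[-1,1]^{m\times n},\tag{1}
$$
and the system $Ax=b$ with the residual measured in the $\ell_\infty$ norm. The matrix is *$d$-sparse* if no row or column has more than $d$ non-zeros. A pair of strategies is an *$\varepsilon$-equilibrium* if $\max_i(Ax)_i-\min_j(A^\top y)_j\le\varepsilon$.

Anikin et al. [1] came to these problems from PageRank. Their two Euclidean methods are deterministic and spend about $d^2$ operations per step. For the $\ell_\infty$ residual they turn to the randomized method of Grigoriadis and Khachiyan [6], which takes about $\varepsilon^{-2}$ steps of cost about $d$. For dense games randomization is necessary for sublinear time [6]. It is natural to ask what can be done without it in the sparse case.

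The standard deterministic methods [11, 13] take about $1/\varepsilon$ steps, but each step multiplies by the whole matrix. The number of such products has recently been reduced to about $\varepsilon^{-2/3}$ [7]. Nesterov's subgradient method with sparse updates [14] is deterministic and has cheap steps, but it needs about $\varepsilon^{-2}$ of them.

The closest earlier work is that of Carmon, Jin, Sidford and Tian [2, 3]; see also [16] for $\ell_\infty$ regression. By variance reduction they combine the rate $1/\varepsilon$ with cheap random steps. The number of steps, however, grows as the square root of the number of non-zeros.

We obtain the rate $1/\varepsilon$ with no randomness and no dependence on the dimension. Each entry of the matrix gets its own time step, so that entries joining two coordinates of small weight are seldom visited.

### 1.1 Contribution

1. We introduce the event-driven weights method, `EDW`. It finds an $\varepsilon$-equilibrium of (1) in time $O(K\log^3K)$, where $K=2+d_rd_c/\varepsilon$ (Theorem 4.1).
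2. We show that no deterministic algorithm improves on this by more than the logarithmic factor, for any $d_r$ and $d_c$ (Theorem 4.2).
3. The method solves any sparse monotone linear complementarity problem at the same cost, scaled by the $\ell_1$ norm of a solution (Theorem 3.1). This covers linear equations and linear and convex quadratic programs, with no assumption on conditioning.
4. We allow $k$ dense rows and columns, with an overhead polynomial in $k$ (Theorem 3.3).

| Algorithm | Deterministic | Complexity |
|---|---|---|
| Nemirovski [11], Nesterov [13] | yes | $nd/\varepsilon$ |
| Grigoriadis–Khachiyan [6], Anikin et al. [1] | no | $n+d/\varepsilon^2$ |
| Carmon et al. [3] | no | $nd+d\sqrt n/\varepsilon$ |
| Karmarkar et al. [7], products only | yes | $nd/\varepsilon^{2/3}$ |
| This paper, upper and lower bound | yes | $d^2/\varepsilon$ |

*Table 1. Complexity of $d$-sparse $n\times n$ games, with logarithms omitted. The lower bound is for the worst $n$.*

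Uniform strategies solve a square game once $n\ge2d/\varepsilon$. For fixed $d$ the hardest dimension is therefore $n\approx1/\varepsilon$. There the best earlier bound in Table 1 is $\varepsilon^{-3/2}$, and it is randomized. Our bound is $\varepsilon^{-1}$.

### 1.2 Paper structure and notation

Section 2 presents the method. Section 3 applies it to equations and complementarity problems, and Section 4 to games. Section 5 describes the data structures. The longer proofs are in the appendix.

We write $\Delta_1^n$ for the unit simplex, $\mathbf 1$ for the all-ones vector, $\operatorname{nnz}$ for the number of non-zeros, and $a_+=\max\{a,0\}$. Inequalities between vectors are coordinatewise.

A matrix $S\in\mathbb R^{N\times N}$ is *dissipative* if $z^\top Sz\le0$ for all $z$. Put $s_{ij}=\max\{|S_{ij}|,|S_{ji}|\}$, and call the vertices $i$ and $j$ *neighbours* if $s_{ij}>0$. Loops are allowed. Let $d_i$ be the number of neighbours of $i$, or 1 if there are none. Our measure of sparsity is
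$$
\kappa(S)=\max_i\sum_js_{ij}d_j .
$$
For the matrix in (1),
$$
S_A=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix}
$$
is dissipative, and $\kappa(S_A)\le d_rd_c$.

Reading a degree, a neighbour with its entries, or a coordinate of an input vector takes unit time. So do real arithmetic, comparisons, $\exp$ and $\ln$. Input vectors come with a list of their non-zeros, and outputs are returned as such lists.

## 2. Event-driven weights for sparse problems

Fix a work budget $H\ge128$ and put
$$
\Lambda=5\ln H,\qquad\Gamma=\Lambda+1,\qquad\theta=\frac1{50\Lambda}.
$$
The input is a dissipative matrix $S$ with $\kappa(S)\le\theta$ and a vector $q$. Let $Q=\sum_id_i(q_i)_+$.

The method runs in continuous time $t\in[0,1]$. Every vertex $j$ has a position $Y_j(t)$. A neighbour $i$ sees only a continuous piecewise linear copy $Y_{ij}(t)$ of it. From its copies, vertex $i$ forms
$$
u_i=tq_i+\sum_jS_{ij}d_jY_{ij},\qquad a_i=(u_i)_+,\qquad p_i=\frac{e^{a_i}}H,\qquad v_i=p_i-\frac1H .
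$$
Its position and its output coordinate are
$$
Y_i(t)=a_i(t)+\int_0^tv_i,\qquad Z_i(t)=d_iY_i(t)\ge0.\tag{2}
$$
The algorithm only has to choose the slopes of the copies.

> **Algorithm 1. `EDW`: event-driven weights**
>
> **Input:** $S$, $q$, $H$. **Output:** $t$ and $Z(t)$.
>
> 1. Set $t=0$ and $W=0$. All copies have value and slope zero. For all $i$, $t_i=0$ and $w_i=1/H$.
> 2. Keeping the slopes fixed, advance $t$ until $t=1$ or some vertex $i$ is *due*. This means that $p_i\in\{w_i/2,\,2w_i\}$ (a *level event*) or $t-t_i=1/(2w_i)$ (a *timeout*). Ties are processed one at a time.
> 3. If $t=1$ or $W+d_i>H$, stop.
> 4. *Fire* $i$: set $W\leftarrow W+d_i$, $t_i\leftarrow t$ and $w_i\leftarrow p_i(t)$. For each neighbour $j$, put $\lambda=\max\{w_i,w_j\}$ and reset two slopes:
> $$\dot Y_{ij}\leftarrow v_j(t)+\lambda\big(Y_j(t)-Y_{ij}(t)\big),\qquad \dot Y_{ji}\leftarrow v_i(t)+\lambda\big(Y_i(t)-Y_{ji}(t)\big).$$
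> 5. Return to step 2.

**Theorem 2.1.** *Let $S$ be dissipative, $\kappa(S)\le\theta$ and $Q\le H^2$. Algorithm 1 returns $t\in(0,1]$ and $Z\ge0$ such that*

- *(i) $SZ+tq\le\Gamma\mathbf 1$;*
- *(ii) $Z^\top(SZ+tq)\ge-t\|Z\|_1/H$;*
- *(iii) either $t=1$ or $9\|Z\|_1+3tQ+1>H$;*
- *(iv) $Z_i\le2td_iH^4$ for all $i$.*

*If $q$ has at most $H$ positive coordinates, the running time is $O(H\log H)$.*

The four estimates are proved in Appendix A, and the running time in Section 5.

In the applications we start from a number $K\ge2$ and take the least power of two $H\ge128$ with
$$
H\ge10^4\Lambda\Gamma K.\tag{3}
$$
Then $H\log H=O(K\log^3K)$.

*Discussion.* Suppose that the copies are exact and the term $a_i$ is dropped from (2). We then get a form of the continuous exponential weights dynamics, which conserves an energy when $S$ is skew-symmetric [10]. The term $a_i$ is a derivative action in the sense of [15]. It dissipates energy at the rate $\sum_id_i\dot a_i^2$, and we show that this pays for all the errors of the copies.

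Passivity arguments of this kind for games appear in [5]. Event-driven and multirate integration are known in numerical analysis [8, 9], and lazy deterministic weight updates were used for positive linear programs in [17]. The new ingredients are the two-way resetting of the copies and the estimate in Lemma A.1, which holds however different the weights of two neighbours are.

## 3. Linear equations and complementarity problems

Let $S$ be dissipative and $G(z)=Sz+b$. The monotone linear complementarity problem asks for $z^*$ with
$$
z^*\ge0,\qquad G(z^*)\le0,\qquad z^{*\top}G(z^*)=0.\tag{4}
$$
For $S=S_A$ and $b=(-f,-h)$, these are the optimality conditions of $\min\{f^\top x:Ax\le h,\ x\ge0\}$. A convex quadratic objective puts minus its Hessian in the upper left block of $S_A$.

For any $z\ge0$ we have $(z-z^*)^\top G(z)\le(z-z^*)^\top G(z^*)\le0$. Hence
$$
z^\top G(z)\le z^{*\top}G(z).\tag{5}
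$$

**Theorem 3.1.** *Let positive numbers $\kappa\ge\kappa(S)$, $R$ and $\varepsilon$ be given, and suppose that (4) has a solution with $\|z^*\|_1\le R$. Put $K=2+\kappa R/\varepsilon$. A deterministic algorithm finds $z\ge0$ with*
$$
G(z)\le\varepsilon\mathbf 1,\qquad z^\top G(z)\ge0,\qquad\|z\|_1\le4R
$$
*in time $O(\operatorname{nnz}(b)+K\log^3K)$.*

*Proof.* Choose $H$ by (3). Put $\beta=2\Gamma/\varepsilon$ and $\gamma=\beta\kappa/\theta$, so that $\gamma R\le H/100$. Run Algorithm 1 on the matrix $(\theta/\kappa)S$ and the vector $q=\beta b-\Gamma\mathbf 1$.

Since $b\le-Sz^*$, we have $\sum_id_i(b_i)_+\le\kappa R$. Thus $Q\le\beta\kappa R\le H/100$, and $q$ has at most $2\kappa R/\varepsilon\le H$ positive coordinates. Theorem 2.1 applies.

Set $z=Z/(\gamma t)$. Then $(\theta/\kappa)SZ+tq=t(\beta G(z)-\Gamma\mathbf 1)$, and parts (i) and (ii) give
$$
t\,G(z)\le\varepsilon\mathbf 1,\qquad z^\top G(z)\ge\frac\varepsilon4\|z\|_1.\tag{6}
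$$
By (5) and (6), $t\|z\|_1\le4R$. Hence $\|Z\|_1\le4\gamma R\le H/25$. This rules out the second alternative in (iii), so $t=1$. ∎

**Corollary 3.2.** *Suppose that $Ax=b$ has a solution with $\|x^*\|_1\le R$, and put $K=2+d_rd_cR/\varepsilon$. A vector $x$ with $\|Ax-b\|_\infty\le\varepsilon$ and $\|x\|_1\le4R$ can be found deterministically in time $O(\operatorname{nnz}(b)+K\log^3K)$.*

*Proof.* Write $x$ as a difference of non-negative vectors and each equation as two inequalities. This gives a linear program with zero objective, for which the zero dual vector is optimal. Apply Theorem 3.1 with $\kappa=4d_rd_c$. ∎

*Dense rows and columns.* A single dense row can make $\kappa(S)$ as large as the dimension. In [1], a dense column is handled by a binary search over its variable. We treat all dense rows and columns together by a cutting-plane method.

**Theorem 3.3.** *Suppose that (4) has a solution with $\|z^*\|_1\le R$, that $|S_{ij}|\le1$ and $\|b\|_\infty\le R$, and that $\varepsilon\le R$. Let a set $J$ of $k\ge1$ indices be given, with complement $I$, and let $\kappa\ge\max\{1,\kappa(S_{II})\}$. Put $K=N+2\operatorname{nnz}(S)+\kappa R/\varepsilon$. A deterministic algorithm finds $z\ge0$ with*
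$$
G(z)\le3\varepsilon\mathbf 1,\qquad z^\top G(z)\ge-\varepsilon R,\qquad\|z\|_1\le18R
$$
*in time $O(k^2K\log^4K)+\operatorname{poly}(k,\log K)$.*

The proof is in Appendix B. For example, a simplex constraint adds only two indices to $J$.

## 4. Saddle point setup

**Theorem 4.1.** *Let $\kappa>0$ be a given upper bound on $\kappa(S_A)$, for example $\kappa=d_rd_c$, and put $K=2+3\kappa/\varepsilon$. A deterministic algorithm finds an $\varepsilon$-equilibrium of (1) in time $O(K\log^3K)$.*

The algorithm calls `EDW` at most twice, once for each player.

**Theorem 4.2.** *Let $d_r,d_c\ge1$ and $\varepsilon\le1/400$. Suppose that a deterministic algorithm finds $x\in\Delta_1^n$ with $Ax\le(C+\varepsilon)\mathbf 1$ in every game with these sparsity parameters. Then on some game it reads at least $d_rd_c/(320\varepsilon)$ entries. This holds even if the sparsity pattern is known in advance.*

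Both proofs are in Appendix C.

*Discussion.* For a dense matrix $d_rd_c=mn$, and Theorem 4.1 recovers the bound of [11, 13] up to logarithms. Thus a sparse game of any size costs essentially what those methods spend on one dense $d_c\times d_r$ game.

For PageRank with a $d$-sparse transition matrix $P$, stack $P^\top-I$ on $I-P^\top$. This game has value zero. We obtain $x\in\Delta_1^n$ with $\|P^\top x-x\|_\infty\le\varepsilon$ in time $O(d^2\varepsilon^{-1}\log^3(2d/\varepsilon))$ for $\varepsilon\le1$. Stochastic matrices also admit special solvers of almost linear complexity [4]. Our theorem uses nothing but sparsity, and our lower bound makes no claim about that subclass.

## 5. Implementation details

Call a vertex *touched* if $q_i>0$ or one of its neighbours has fired. An untouched vertex has $a_i=0$, and its first timeout is at $H/2>1$. It therefore cannot be due, has $Z_i=0$, and needs no storage.

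For a touched vertex we store $t_i$, $w_i$, the current linear formula for $u_i$, and the value of $\int v_i$ at the last change of that formula. While $u_i$ is linear, both $Y_i(t)$ and the next due time have closed forms and take $O(1)$ operations to compute. A copy is stored as a linear formula once it has been reset.

We keep these records in balanced search trees and the due times in a heap. Firing $i$ changes $O(d_i)$ records and heap keys. The degrees of the fired vertices, counted with multiplicity, sum to at most $H$. So there are $O(H)$ records and $O(H)$ updates, each of cost $O(\log H)$. This proves the running time in Theorem 2.1.

The constants were chosen to keep the proofs short. We have not tested the method numerically or analysed rounding errors.

## 6. Conclusion

The worst-case deterministic complexity of sparse matrix games is $d_rd_c/\varepsilon$, up to three logarithmic factors. The upper bound carries over to linear equations and monotone complementarity problems. It remains to close the logarithmic gap and to find a version of the method with practical constants.

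## References

1. A. Anikin, A. Gasnikov, A. Gornov, D. Kamzolov, Y. Maximov, Y. Nesterov, *Efficient numerical methods to solve sparse linear equations with application to PageRank*, arXiv:1508.07607.
2. Y. Carmon, Y. Jin, A. Sidford, K. Tian, *Variance reduction for matrix games*, arXiv:1907.02056.
3. Y. Carmon, Y. Jin, A. Sidford, K. Tian, *Coordinate methods for matrix games*, arXiv:2009.08447.
4. M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu, *Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs*, arXiv:1611.00755.
5. M. Fox, J. Shamma, *Population games, stable games, and passivity*, Games 4 (2013).
6. M. Grigoriadis, L. Khachiyan, *A sublinear-time randomized approximation algorithm for matrix games*, Oper. Res. Lett. 18 (1995).
7. I. Karmarkar, L. O'Carroll, A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347.
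8. E. Kofman, S. Junco, *Quantized-state systems: a DEVS approach for continuous system simulation*, Trans. Soc. Comput. Simul. Int. 18 (2001).
9. A. Lew, J. Marsden, M. Ortiz, M. West, *Asynchronous variational integrators*, Arch. Ration. Mech. Anal. 167 (2003).
10. P. Mertikopoulos, C. Papadimitriou, G. Piliouras, *Cycles in adversarial regularized learning*, SODA 2018.
11. A. Nemirovski, *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim. 15 (2004).
12. A. Nemirovski, S. Onn, U. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. 35 (2010).
13. Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program. 103 (2005).
14. Y. Nesterov, *Subgradient methods for huge-scale optimization problems*, Math. Program. 146 (2014).
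15. J. Shamma, G. Arslan, *Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria*, IEEE Trans. Automat. Control 50 (2005).
16. A. Sidford, K. Tian, *Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow*, arXiv:1808.01278.
17. N. Young, *Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs*, arXiv:1407.3015.

## Appendix A. Missing Proofs in Section 2

There are at most $H$ firings. Hence $u_i,a_i,p_i,v_i,Y_i$ and $Y_{ij}$ are continuous and piecewise smooth, and identities between derivatives hold outside finitely many times. Note that $24\le\Lambda\le H-2$.

In the next two lemmas, $t>0$ is a time reached by the algorithm such that
$$
a_i\le\Lambda\ \text{ on }[0,t]\text{ for all }i.\tag{7}
$$
We write $\|\cdot\|$ for the norm of $L^2[0,t]$, and we put $\alpha_i=\|\dot a_i\|$ and $\delta_{ij}=Y_{ij}-Y_j$.

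**Lemma A.1.** *For all neighbours $i$ and $j$, on $[0,t]$,*
$$
|\delta_{ij}|\le\Lambda+2,\qquad|\dot Y_{ij}|\le3\Lambda(p_i+p_j),\qquad\|\dot\delta_{ij}-p_i\delta_{ij}\|\le25\Lambda(\alpha_i+\alpha_j).
$$

*Proof.* Write $\delta=\delta_{ij}$ and $\mu=p_i+p_j$. The firings of $i$ and $j$ cut $[0,t]$ into segments. Consider one of them, $T=[t_0,t_0+h]$. The number $\lambda=\max\{w_i,w_j\}$ is constant on $T$, and step 2 of the algorithm ensures that
$$
\lambda h\le\tfrac12,\qquad p_i,p_j\le2\lambda,\qquad\lambda/2\le\mu\le4\lambda.
$$
The slope of $Y_{ij}$ on $T$ is $v_j(t_0)-\lambda\delta(t_0)$. This is also true on the first segment, where both terms vanish.

*The pointwise bounds.* Let $\phi=\delta+a_j=Y_{ij}-\int v_j$. For $0<s\le h$,
$$
\phi(t_0+s)=(1-\lambda s)\phi(t_0)+\lambda s\left[a_j(t_0)+\frac1{\lambda s}\int_{t_0}^{t_0+s}\big(v_j(t_0)-v_j\big)\right].
$$
The bracket lies in $[-2,\Lambda+2]$. Since $\phi(0)=0$, induction over the segments shows that $\phi$ stays in this interval. Hence $|\delta|\le\Lambda+2$. It follows that $|\dot Y_{ij}|\le(\Lambda+4)\lambda\le3\Lambda\mu$.

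*The equation for $\delta$.* On $T$ we have
$$
\dot\delta=-\lambda\delta(t_0)+f,\qquad f=v_j(t_0)-v_j-\dot a_j .
$$
Since $\dot v_j=p_j\dot a_j$, the Cauchy–Schwarz inequality gives
$$
\|f\|_{L^2(T)}\le(2\lambda h+1)\|\dot a_j\|_{L^2(T)}\le2\|\dot a_j\|_{L^2(T)}.
$$
At time $t_0+s$ define $F=\int_{t_0}^{t_0+s}f$ and $\nu=\lambda/(1-\lambda s)\in[\lambda,2\lambda]$. Then $\delta=(1-\lambda s)\delta(t_0)+F$, so $\lambda\delta(t_0)=\nu(\delta-F)$. Also
$$
\|\nu F\|_{L^2(T)}\le2\lambda h\|f\|_{L^2(T)}\le\|f\|_{L^2(T)}.
$$
Put $g=f+\nu F$ and join the segments. On $[0,t]$ we obtain
$$
\dot\delta=-\nu\delta+g,\qquad\mu/4\le\nu\le4\mu,\qquad\|g\|\le4\alpha_j .
$$

*The $L^2$ bound.* We have $|\dot\mu|\le\mu(|\dot a_i|+|\dot a_j|)$ and $|\delta|\le\Lambda+2$. Therefore
$$
\frac d{dt}(\mu\delta^2)\le\mu|\delta|\Big[(\Lambda+2)(|\dot a_i|+|\dot a_j|)+2|g|\Big]-\frac12\mu^2\delta^2 .
$$
The integral of the left side is non-negative because $\delta(0)=0$. By Cauchy–Schwarz, $\|\mu\delta\|\le2(\Lambda+10)(\alpha_i+\alpha_j)$. Finally,
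$$
\|\dot\delta-p_i\delta\|\le\|g\|+5\|\mu\delta\|\le(10\Lambda+104)(\alpha_i+\alpha_j)\le25\Lambda(\alpha_i+\alpha_j).\qquad∎
$$

Put $E_i=\sum_jS_{ij}d_j\delta_{ij}$. By Lemma A.1,
$$
u=tq+SZ+E,\qquad|E_i|\le\theta(\Lambda+2)\le\tfrac12.\tag{8}
$$

**Lemma A.2.** *At time $t$,*
$$
\frac12\sum_id_iv_i\le\frac1tZ^\top(SZ+tq)+\frac1H\sum_id_ia_i .
$$

*Proof.* We compute $\int_0^t\dot Z^\top\dot u$ in two ways, using $\dot Z_i=d_i(v_i+\dot a_i)$.

First, $v_i=0$ whenever $u_i\le0$. Hence $v_i\dot u_i=v_i\dot a_i=\frac d{dt}(v_i-a_i/H)$. Also $\dot a_i\dot u_i=\dot a_i^2$. The integral therefore equals
$$
\sum_id_i(v_i-a_i/H)+\sum_id_i\alpha_i^2.\tag{9}
$$

Second, substitute (8) and integrate $v_i\dot E_i$ by parts. The integral equals
$$
q^\top Z+\int_0^t\dot Z^\top S\dot Z+\sum_id_iv_iE_i+\sum_id_i\int_0^t\dot a_i(\dot E_i-p_iE_i).\tag{10}
$$
The form $z^\top Sz$ is concave, so by Jensen's inequality the second term is at most $Z^\top SZ/t$. The third is at most $\frac12\sum_id_iv_i$. By Lemma A.1 and the symmetry of $s_{ij}$, the fourth is at most
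$$
25\Lambda\sum_{i,j}d_id_js_{ij}\,\alpha_i(\alpha_i+\alpha_j)\le50\Lambda\theta\sum_id_i\alpha_i^2=\sum_id_i\alpha_i^2 .
$$
Comparing (9) with (10) proves the lemma. ∎

*Proof of Theorem 2.1.* No vertex is due at time zero, so the stopping time is positive. Call an ordered pair of neighbours *open* if at least one of the two has fired. The copies of all other pairs are identically zero, and
$$
\sum_{(i,j)\text{ open}}d_id_js_{ij}\le2\theta H.\tag{11}
$$

*Condition (7) holds throughout.* Suppose that $\max_ia_i$ first reaches $\Lambda$ at time $t$. The firings of $i$ cut $[0,t]$ into at most $H+1$ periods. On each period $\int v_i\le2w_i/(2w_i)=1$. Hence $Y_i\le\Lambda+H+1\le2H$, and $|Y_{ij}|\le3H$ by Lemma A.1. Using (11), we get
$$
q^\top Z\le2HQ\le2H^3,\qquad\sum_id_ia_i\le Q+6\theta H^2\le2H^2 .
$$
Lemma A.2 now gives $v_i\le5H^3$ for every $i$. Thus $e^{a_i}=1+Hv_i<H^5=e^\Lambda$, a contradiction.

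*Parts (i), (ii) and (iv).* Part (i) follows from (7) and (8). Part (ii) follows from Lemma A.2, because $v_i\ge0$ and $d_ia_i\le Z_i$. For (iv), note that $v_i\le p_i\le H^4$. By Lemma A.1, $\dot u_i\le Q+6\Lambda\theta H^4\le H^4$. So each of the two terms of $Y_i$ is at most $tH^4$.

*Part (iii).* Suppose that the algorithm stops at $t<1$. Count all events, including the last one, at which it declined to fire. The degrees of their vertices sum to more than $H$. Let $X_i=\int_0^tv_i$, so that $\sum_id_iX_i\le\|Z\|_1$.

A timeout ends a period of length $1/(2w_i)\le1$. During this period $w_i\ge1/2$, and hence $v_i\ge w_i/2-1/H\ge w_i/4$. The period contributes at least $1/8$ to $X_i$. Vertex $i$ therefore has at most $8X_i$ timeouts.

Let $V_i=\int_0^t(\dot a_i)_+$. The total variation of $a_i$ is at most $2V_i$, and each level event uses at least $\ln2$ of it. So $i$ has at most $3V_i$ level events. By Lemma A.1 and (11),
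$$
\sum_id_iV_i\le tQ+3\Lambda\sum_{(i,j)\text{ open}}d_id_js_{ij}\Big(X_i+X_j+\frac2H\Big)\le tQ+0.12\|Z\|_1+0.24 .
$$
Adding the two counts gives $H<\sum_id_i(8X_i+3V_i)\le9\|Z\|_1+3tQ+1$. ∎

## Appendix B. Missing Proofs in Section 3

We use the ellipsoid method with accuracy certificates, specialized to a simplex.

**Proposition B.1** (Nemirovski, Onn and Rothblum [12]). *Let $\Xi=\{\xi\in\mathbb R_+^k:\|\xi\|_1\le2R\}$, and let $g:\Xi\to\mathbb R^k$ be any map with $\|g(\xi)\|_\infty\le M$. Given $\delta>0$, one can deterministically find points $\xi^l\in\Xi$ and convex weights $\pi_l$ such that*
$$
\sum_l\pi_l\,g(\xi^l)^\top(\xi-\xi^l)\le\delta\qquad\text{for all }\xi\in\Xi.
$$
*This takes $O(k^2\log(2+kMR/\delta))$ evaluations of $g$. The number of further operations is polynomial in $k$ and this logarithm.*

*Proof of Theorem 3.3.* Choose $H$ by (3), and take $\beta,\gamma$ as in the proof of Theorem 3.1. Degrees refer to $S_{II}$. They sum to at most $K$.

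Given $\xi\in\Xi$, run the procedure from that proof on $S_{II}$ and the vector $b_I+S_{IJ}\xi$. The entries of this vector are at most $3R$, so $Q\le3R\beta K\le6\Gamma K^2\le H^2$. Let $z_I$ be the result and put $z(\xi)=(z_I,\xi)$. The inequalities (6) hold for $z_I$ and $G_I(z(\xi))$, since they rely only on Theorem 2.1.

Part (i) of that theorem gives $tQ\le\Gamma K+\theta\|Z\|_1$. If $t<1$, part (iii) then gives $\|Z\|_1\ge0.09H\ge8\gamma R$, that is, $t\|z_I\|_1\ge8R$. In either case,
$$
G_I(z(\xi))\le\varepsilon\Big(1+\frac{\|z_I\|_1}{8R}\Big)\mathbf 1,\qquad z_I^\top G_I(z(\xi))\ge\frac\varepsilon4\|z_I\|_1.\tag{12}
$$

Let $g(\xi)=G_J(z(\xi))$. By part (iv) and $\gamma\ge1/\varepsilon\ge1/R$, we have $\|z_I\|_1\le2KH^4R$. Thus $\|g\|_\infty\le H^6R$. Apply Proposition B.1 with $\delta=\varepsilon R$. It makes $O(k^2\log K)$ evaluations, each in time $O(K\log^3K)$.

Put
$$
\bar z=\sum_l\pi_lz(\xi^l),\qquad\sigma=\|\bar z_I\|_1,\qquad\rho=\max_{j\in J}(G_j(\bar z))_+ .
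$$
Averaging (12) gives $G_I(\bar z)\le\varepsilon(1+\sigma/(8R))\mathbf 1$. The certificate gives $\sum_l\pi_lg(\xi^l)^\top\xi^l\ge2R\rho-\varepsilon R$. By the concavity of $z^\top G(z)$, and then by (5),
$$
\frac{\varepsilon\sigma}4+2R\rho-\varepsilon R\le\bar z^\top G(\bar z)\le z^{*\top}G(\bar z)\le R\rho+\varepsilon R+\frac{\varepsilon\sigma}8 .
$$
Hence $\sigma\le16R$ and $\rho\le2\varepsilon$, and $\bar z$ has the three stated properties. ∎

## Appendix C. Missing Proofs in Section 4

*Proof of Theorem 4.1.* Choose $H$ by (3). Scale $A$, $\varepsilon$ and $\kappa$ by a common factor so that $\kappa=\theta$. Then $|C|\le1$, and $\eta=\theta/K\le\varepsilon/3$.

We describe a procedure that returns a strategy $x$ and a number $U$ with $Ax\le U\mathbf 1$. It may also return a strategy $y$ and a number $L$ with $A^\top y\ge L\mathbf 1$. It guarantees that
$$
U\le C_++\eta,\qquad\text{and if }C>\eta\text{, then }y\text{ is returned and }L\ge C-\eta.\tag{13}
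$$

Scan the columns and add up their degrees until the sum $D$ reaches $K$ or the columns run out. If $D\ge K$, put $x_j=d_j/D$ on the scanned columns. Then $Ax\le\eta\mathbf 1$, so $C\le\eta$, and (13) holds with $U=\eta$.

Otherwise $n\le D<K$. Run Algorithm 1 on $S_A$ and $q=H(\mathbf 1_n,-\mathbf 1_m)$, for which $Q=HD\le H^2$. Write $Z=(\xi,\zeta)$, $\sigma_1=\|\xi\|_1$, $\sigma_2=\|\zeta\|_1$ and $\tau=tH$. Parts (i) and (ii) of Theorem 2.1 give
$$
A\xi\le(\tau+\Gamma)\mathbf 1,\qquad A^\top\zeta\ge(\tau-\Gamma)\mathbf 1,\qquad\sigma_2\le(1+1/H)\sigma_1.\tag{14}
$$
Summing the second inequality with weights $d_j$ gives $tQ=\tau D\le\Gamma K+\theta\sigma_2$. The inequality in (iii) also holds when $t=1$, because then $tQ\ge H$. Therefore $H<19\sigma_1+3\Gamma K+1$. By (3),
$$
\sigma_1\ge H/20,\qquad\Gamma/\sigma_1\le\eta/10,\qquad1/H\le\eta/10 .
$$

Return $x=\xi/\sigma_1$ and $U=(\tau+\Gamma)/\sigma_1$. If $\sigma_2>0$, also return $y=\zeta/\sigma_2$ and $L=(\tau-\Gamma)/\sigma_2$. By (14), $C\sigma_1\le\tau+\Gamma$ and $\tau-\Gamma\le C\sigma_2$. Hence
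$$
U\le\frac{C_+\sigma_2+2\Gamma}{\sigma_1}\le C_++\eta .
$$
If $C>\eta$, then $C\sigma_2\ge C\sigma_1-2\Gamma>0$, and
$$
L\ge\Big(C-\frac{2\Gamma}{\sigma_1}\Big)\frac{\sigma_1}{\sigma_2}\ge\Big(C-\frac\eta5\Big)\Big(1-\frac1H\Big)\ge C-\eta .
$$
This proves (13).

Apply the procedure to $A$ and to $-A^\top$, whose value is $-C$. For each player keep the strategy with the better certified bound. If $|C|>\eta$, one of the two calls alone certifies a gap of at most $2\eta$. Otherwise the first inequality in (13), used for both calls, certifies a gap of at most $|C|+2\eta\le3\eta\le\varepsilon$. ∎

*Proof of Theorem 4.2.* We use an adversary argument, as in the dense case [6]. Let $B=\lfloor1/(20\varepsilon)\rfloor\ge20$. The matrix is block diagonal, with $B$ blocks of size $d_c\times d_r$ whose entries lie in $\{1/2,1\}$. If the blocks have values $C_k$, then $1/C=\sum_k1/C_k$. A strategy $x$ with mass $m_k$ on block $k$ satisfies $\max_i(Ax)_i\ge m_kC_k$.

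In each column of a block, answer $1/2$ for the first $\lfloor d_c/4\rfloor$ distinct entries read and $1$ for all later ones. Suppose that the algorithm returns $x$ after fewer than $Bd_rd_c/8$ reads. Then more than $B/2$ blocks have received fewer than $d_rd_c/4$ reads. Call these blocks *undecided*.

Let $A^0$ be the completion in which every unread block entry is $1/2$. Let $C^0\in[1/(2B),1/B]$ be its value and $C_k^0$ the values of its blocks. An undecided block has a column with fewer than $d_c/4$ reads. In $A^0$ all entries of that column within the block equal $1/2$, so $C^0_k=1/2$.

For an undecided block $k$, obtain $A^k$ from $A^0$ by raising the unread entries of this block to 1. Every column of the block then has mean at least $7/8$, so the block has value at least $7/8$. The value of $A^k$ is at most $C^0/(1-C^0)\le(1+2/B)C^0$.

The algorithm returns the same $x$ on $A^0$ and on every $A^k$. On each of them its payoff must be at most
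$$
(1+2/B)C^0+\varepsilon\le(1+2/B+2B\varepsilon)C^0\le1.2\,C^0 .
$$
Hence $m_k\le1.2\,C^0/C^0_k$ for every block, and $m_k\le1.2\,C^0\cdot\frac87$ for every undecided block. Summing over the blocks gives
$$
1\le1.2\,C^0\Big(\frac1{C^0}-\frac67\cdot\frac B2\Big)\le1.2\cdot\frac{11}{14}<1,
$$
a contradiction. So at least $Bd_rd_c/8\ge d_rd_c/(320\varepsilon)$ entries are read. ∎
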